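# Safe Learning of Lifted Action Models Without Observing States

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe model-free planner learns from demonstrations and returns only plans that are certain to succeed. Existing sample bounds for this task require the demonstrations to reveal the states between actions, at least with some probability. We give a learner for lifted STRIPS domains that sees none of these states, and we determine how many demonstrations the task needs. The answer is governed by the number ρ of lifted effects per fluent that may assign a value that already holds. Suppose that there are f lifted fluents, and N ways to bind a fluent to the parameters of an action. For every fixed ρ, our learner runs in polynomial time, is always safe, and solves all but an ε fraction of future problems after O(N^(ρ+1)(N+f)/ε) solved problems. If it sees only action sequences, and is not even told the fluents, it learns a safe test of executability from O(N^(ρ+3)/ε) sequences. Both bounds are optimal, and neither depends on the number of objects or the length of the plans. Without a bound on ρ, exponentially many demonstrations are necessary.

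## 1 Introduction

Planners need action models, and writing these by hand is difficult. Learning them is attractive, but a planner will exploit any error in a learned model. In **safe model-free planning** (Stern and Juba 2017), the agent learns from past executions and may decline to solve a problem, but it may never return a plan that fails. Juba, Le, and Stern (2021) solved this problem for lifted domains. Their Safe Action Model (SAM) learning algorithm needs a number of trajectories that is independent of the number of objects.

SAM compares the complete state before each action with the complete state after it. A log, however, often records only the task and the actions taken. Much of the literature on action model learning addresses such input, including ARMS (Yang, Wu, and Jiang 2007), LOCM (Cresswell, McCluskey, and West 2013), FAMA (Aineto, Jiménez Celorrio, and Onaindia 2019), and SIFT (Gösgens, Jansen, and Geffner 2025). These methods come with no polynomial bound on the data needed for safe planning. Le, Juba, and Stern (2024) give such a bound under partial observability, but it becomes infinite when intermediate states are never revealed.

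In this work we determine the worst-case cost of safe learning when these states are missing. Call the *redundancy* ρ the largest number of lifted effects on a single lifted fluent that ever fire when their literal already holds. For example, the four-action Blocksworld has ρ = 0 from its usual initial states. Visitall has ρ = 1, because a move may mark a cell that was already visited.

The table states our bounds for fixed ρ, constant confidence, and a constant number of fluent signatures. The lower bound in the second row assumes f ≥ ⌈log₂ N⌉ + 3.

| What an example shows | Examples needed |
|---|---|
| Every state (Juba, Le, and Stern 2021) | $O(Nf/\epsilon)$ |
| A problem and its plan (Theorems 4 and 5) | $\Theta(N^{\rho+1}(N+f)/\epsilon)$ |
| A plan only, with unknown fluents (Theorems 7 and 8) | $\Theta(N^{\rho+3}/\epsilon)$ |
| A problem, its plan and the final state, with ρ unbounded (Theorem 6) | $2^{\Omega(N)}/\epsilon$ |

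For ρ = 0, losing every intermediate state thus costs only an additive $O(N^2/\epsilon)$ examples.

Our learner does not try to identify the real action model. We show that no model over the given fluents can do the job, and that exact reasoning about all consistent models is coNP-hard. Instead, the learner invents polynomially many fluents by Gaussian elimination. Given problems and plans, it outputs a lifted PDDL domain with conditional effects, to which an ordinary planner can be applied.

## 2 Background and Problem Definition

### 2.1 Lifted Fluents and Actions

Every object has one type. A *signature* σ is a list of types. We are given a finite set of signatures and, for each, a set $\mathcal F_\sigma$ of $f_\sigma$ lifted fluents. A lifted fluent $F\in\mathcal F_\sigma$ and a tuple $o$ of objects of signature σ form a grounded fluent $F(o)$. A state assigns 0 or 1 to every grounded fluent.

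We are also given the names and typed parameters of the lifted actions. A *pattern* of signature σ is a pair $p=\langle A,\beta\rangle$, where $A$ is a lifted action and β maps each position of σ to a parameter of $A$ of the same type. Let $P_\sigma$ be the set of these patterns. Its size is

$$N_\sigma=\sum_A\prod_t \mathit{arity}(A,t)^{\mathit{arity}(\sigma,t)},$$

where $\mathit{arity}(\cdot,t)$ counts positions of type $t$. In this notation, SAM needs $O((\sum_\sigma f_\sigma N_\sigma+\ln\frac1\delta)/\epsilon)$ fully observed trajectories.

A grounded action $\langle A,b\rangle$ binds the parameters of $A$ to objects. It *touches* the tuple $b\circ\beta$ *through* the pattern $\langle A,\beta\rangle$. Until Section 8 we assume, as SAM does, that $b$ is injective. A grounded action then touches each tuple through at most one pattern.

An *action model* specifies $\mathit{pre}(F,p)$ and $\mathit{eff}(F,p)$ in $\{0,1,\bot\}$ for all $F\in\mathcal F_\sigma$ and $p\in P_\sigma$. An action that touches $o$ through $p$ requires $F(o)=\mathit{pre}(F,p)$ and then sets $F(o)$ to $\mathit{eff}(F,p)$. The symbol ⊥ means no requirement or no change. Untouched fluents keep their values. This is lifted STRIPS with negative preconditions.

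### 2.2 Problems and Demonstrations

A *problem* consists of a set of objects, an initial state $s_I$, and a goal, which is a set of conditions $F(o)=v$. A *solution* is an action sequence that is executable from $s_I$ and achieves the goal. A *demonstration* is a problem together with a solution in the real action model $M^*$. It contains no state other than $s_I$.

**Definition 1 (Redundancy).** An effect *fires redundantly* if it assigns a grounded fluent the value that it already has. A collection of executions has *redundancy at most ρ* if, for every lifted fluent $F$, there is a set $R_F$ of at most ρ patterns such that every redundant firing on $F$ is through a pattern in $R_F$. We take every pattern in $R_F$ to have an effect on $F$. Any execution whose redundant firings are confined to these sets is called *regular*.

The patterns in $R_F$ may fire redundantly any number of times. The learner knows the bound ρ, but not the sets $R_F$. The condition concerns only the demonstrated executions, so it may hold because of state invariants that the preconditions do not express.

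**Definition 2 (Safe model-free planning from plans).** The learner receives $m$ independent demonstrations from a distribution $\mathcal D$ whose support has redundancy at most ρ. It outputs a planner, which maps each problem to a plan or to no answer. The planner is *safe* if every plan it returns, on any problem, is a solution in $M^*$. It is *ε-complete* if it returns a plan with probability at least $1-\epsilon$ on a problem drawn from $\mathcal D$.

Safety includes problems with more objects than were seen in training, and initial states that violate the invariants of the training problems.

## 3 Conservative Planning with the Given Fluents

Conservative planning learns an action model whose plans are all sound, and then plans with it. SAM builds the strongest such model over the given fluents. There are two obstacles to doing the same from plans alone.

**Observation 1.** *In general, no action model over the given fluents can be guaranteed both to be safe and to solve the demonstrated problems, even when ρ = 0.*

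To see this, take one nullary fluent $F$ and two nullary actions $a$ and $b$. Every demonstration starts with $F=0$, executes $(a,b)$, and has the goal $F=1$. The real model may be the one in which only $a$ adds $F$, or the one in which only $b$ does. There are only two states, so any model that solves this problem has a one-step solution. That solution fails in one of the two cases.

One could instead keep all consistent models and accept the plans on which they agree. This is intractable.

**Theorem 1.** *It is coNP-hard to decide whether a plan solves a problem in every model in which some given demonstrations are valid and have redundancy 0.*

*Proof.* We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer 1978). Use one nullary fluent $F$, an action $a_i$ for each variable, and one more action $c$. All problems start with $F=0$ and have an empty goal. The demonstrations are $(a_i)$ for each variable and $(a_i,a_j,a_k,c)$ for each clause. The query plan is $(c)$, which fails exactly when $c$ requires $F=1$.

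Suppose that a consistent model has this precondition. No $a_i$ deletes $F$, since the deletion would be redundant in $(a_i)$. In each clause some action must add $F$, and a second addition would be redundant. The adding actions therefore form a one-in-three assignment. Conversely, such an assignment gives a consistent model in which the true variables add $F$ and $c$ requires it. ∎

## 4 Conservative Planning with Invented Fluents

### 4.1 Inference Rules for Unobserved States

An effect that is not redundant flips its fluent. Between firings of patterns in $R_F$, the value of $F(o)$ therefore depends only on the parities of the numbers of touches of $o$. We record these parities for every possible choice of $R_F$.

All vectors are over the field with two elements. For a signature σ, the coordinates are a constant coordinate $*$, the fluents in $\mathcal F_\sigma$, and the patterns in $P_\sigma$. We write $e_i$ for unit vectors.

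**Definition 3 (Registers).** For each tuple $o$ of signature σ and each $R\subseteq P_\sigma$ with $|R|\le\rho$, the register $\phi_R(o)$ starts at

$$e_*+\sum_{F\in\mathcal F_\sigma}s_I(F(o))\,e_F .$$

When $o$ is touched through $p$, the register is updated by

$$\phi_R(o)\leftarrow\begin{cases}\phi_R(o)+e_p&\text{if }p\notin R,\\ e_*+e_p&\text{if }p\in R.\end{cases}\tag{1}$$

Registers can be computed from a problem and a plan without knowing the action model. Their $*$ coordinate is always 1.

For the analysis, associate a vector $w_F$ with each lifted fluent $F$:

- Its coordinate $F$ is 1.
- For $p\in R_F$, its coordinate $p$ is $\mathit{eff}(F,p)$.
- For $p\notin R_F$, its coordinate $p$ is 1 exactly when $\mathit{eff}(F,p)\ne\bot$.
- All other coordinates are 0.

**Lemma 1.** *At every point of a regular execution, $F(o)=\langle w_F,\phi_{R_F}(o)\rangle$.*

*Proof.* The equality holds initially. A touch through $p\in R_F$ sets both sides to $\mathit{eff}(F,p)$. A touch through $p\notin R_F$ with no effect on $F$ changes neither side. A touch through $p\notin R_F$ with an effect on $F$ flips the right side, and by regularity it also flips the left side. ∎

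Say that $p$ *demands* the value $v$ of $F$ if either $\mathit{pre}(F,p)=v$, or $p\notin R_F$ and $\mathit{eff}(F,p)=1-v$. An action extends a regular execution to a regular execution exactly when the demands of all its touches are met.

**Observation 2 (Inference rule).** *In a regular execution, $F(o)=v$ holds if and only if*

$$\langle w_F+v\,e_*,\ \phi_{R_F}(o)\rangle=0.\tag{2}$$

Equation (2) is linear and homogeneous in the register. If a demand was met at several register values, it is therefore met at every register value in their span. We can draw this conclusion without knowing $w_F$, or whether the demand exists.

### 4.2 Parity SAM Learning

A problem and a plan generate *checks*. Each check consists of a key and a vector.

- **Action checks.** Before each step, for each tuple $o$ that the step touches through a pattern $p$, and for each $R$, there is a check with key $(p,R)$ and vector $\phi_R(o)$.
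- **Goal checks.** After the last step, for each goal condition $F(o)=v$ and each $R$, there is a check with key $(F,v,R)$. Its vector is $\phi_R(o)$ restricted to the coordinates $\{*,F\}\cup P_\sigma$.

**Algorithm 1: Parity SAM (P-SAM) Learning**

1. For every key κ, set $V_\kappa\leftarrow\{0\}$.
2. For every check $(\kappa,x)$ of every demonstration, set $V_\kappa\leftarrow\mathrm{span}(V_\kappa\cup\{x\})$.
3. Return the spaces $V_\kappa$.

A plan for a problem is *accepted* if $x\in V_\kappa$ for each of its checks $(\kappa,x)$. The dimensions of the spaces $V_\kappa$ sum to at most

$$D=\sum_\sigma\Big(N_\sigma(N_\sigma+f_\sigma+1)+2f_\sigma(N_\sigma+2)\Big)\sum_{i=0}^{\rho}\binom{N_\sigma}{i}.\tag{3}$$

**Theorem 2.** *P-SAM runs in time polynomial in $D$ and the size of its input. Within this time it can output a lifted domain with the original action names and parameters, at most $D$ lifted fluents, conjunctive preconditions, and conditional effects. Every problem translates to a problem in this domain whose solutions are exactly the accepted plans.*

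*Proof.* Each step or goal condition generates at most $D$ checks, and each check is handled by Gaussian elimination.

For each key κ, with register index $R$, compute a basis of the orthogonal complement of $V_\kappa$ within the coordinates used by κ. For each basis vector $z$, introduce a lifted fluent $X_{\kappa,z}$ with the intended value

$$X_{\kappa,z}(o)=\langle z,\phi_R(o)\rangle.$$

This introduces at most $D$ fluents, whose initial values are computed from $s_I$. By (1), the intended value is maintained if each $p\in R$ sets the fluent to $z_*+z_p$, and each $p\notin R$ with $z_p=1$ flips it. A flip is a pair of conditional effects.

A check with key κ on the tuple $o$ passes exactly when $X_{\kappa,z}(o)=0$ for every basis vector $z$. For $\kappa=(p,R)$, make these conditions preconditions at $p$. For $\kappa=(F,v,R)$, put them in the goal in place of $F(o)=v$. Inequality preconditions enforce injective bindings. ∎

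The *P-SAM planner* runs a sound and complete classical planner on this domain.

### 4.3 Safety Property

**Theorem 3.** *If the demonstrations have redundancy at most ρ, then every accepted plan, for any problem, is a solution in $M^*$.*

*Proof.* Suppose that $p$ demands $v$ of $F$. The demonstrated executions are regular, so this demand was met at each of their touches through $p$. By Observation 2, every vector inserted under the key $(p,R_F)$ is orthogonal to $w_F+v\,e_*$. Hence

$$V_{(p,R_F)}\perp w_F+v\,e_*.\tag{4}$$

The demonstrations also achieve their goals, and $w_F+v\,e_*$ vanishes outside $\{*,F\}\cup P_\sigma$. So, for all $F$ and $v$,

$$V_{(F,v,R_F)}\perp w_F+v\,e_*.\tag{5}$$

Now consider an accepted plan. We prove by induction that each prefix is executable and regular. This is trivial for the empty prefix. Assume it for some prefix, and let the next step touch $o$ through a pattern $p$ that demands $v$ of $F$. Acceptance gives $\phi_{R_F}(o)\in V_{(p,R_F)}$. By (4) and Observation 2, applied to the prefix, $F(o)=v$. All demands of the step are thus met, and the longer prefix is executable and regular.

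At the end of the plan, the goal checks together with (5) and Observation 2 show that every goal condition holds. ∎

The induction establishes that the new plan is regular, which is why no assumption on the new problem is needed. Checks with $R\ne R_F$ can only reject more plans, so they cannot harm safety.

### 4.4 An Example of P-SAM Learning

Consider one fluent *at*(truck, location) and one action *Move*(truck, from, to), with ρ = 0. There are two patterns, which we call *from* and *to*. Order the coordinates as $(*,\mathit{at},\mathit{from},\mathit{to})$. A truck starts at A and makes three moves.

| Step | Vector checked for *from* | Vector checked for *to* |
|---|---|---|
| A to B | 1100 | 1000 |
| B to A | 1001 | 1110 |
| A to B | 1111 | 1011 |

Both spans have dimension three. Their orthogonal complements are generated by 1111 and 0111. The learned preconditions therefore say that the parity $\mathit{at}+\mathit{from}+\mathit{to}$ must be 1 at the origin and 0 at the destination. This parity is the current value of *at*, which was never observed after the first state. The learned preconditions apply to any number of trucks and locations.

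## 5 Sample Complexity Analysis

### 5.1 Upper Bound

**Theorem 4.** *Given $m\ge\frac2\epsilon(D+\ln\frac1\delta)$ demonstrations, the P-SAM planner is safe, and with probability at least $1-\delta$ it is ε-complete.*

For a propositional domain with action set $\mathcal A$, fluent set $\mathcal F$, and ρ = 0, we have $D=O(|\mathcal A|(|\mathcal A|+|\mathcal F|))$. If there are at least as many fluents as actions, this has the same order as the bound for full observability.

We use a standard progress argument, in a form that we will need again in Section 8.

**Lemma 2.** *Suppose that a learner processes independent examples from a distribution, and that its accepted set only grows. Suppose that a currently rejected example causes "progress" with probability at least η, and that progress occurs at most $D$ times. After $m\ge\frac{2}{\eta\epsilon}(D+\ln\frac1\delta)$ examples, with probability at least $1-\delta$, the rejected set has probability at most ε.*

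*Proof.* Let $r_i$ be the probability of the rejected set after $i$ examples. Set $Y_i=1$ if $r_{i-1}\le\epsilon$ or example $i$ causes progress, and $Y_i=0$ otherwise. Conditioned on the past, $Y_i=1$ with probability at least $\eta\epsilon$. The conditional expectation of $e^{-Y_i}$ is therefore at most

$$1-\eta\epsilon(1-1/e)\le e^{-\eta\epsilon/2}.$$

If $r_m>\epsilon$, then every $r_i>\epsilon$, and so $\sum_iY_i\le D$. By Markov's inequality applied to $e^{-\sum_iY_i}$, this has probability at most $e^{D-m\eta\epsilon/2}\le\delta$. ∎

*Proof of Theorem 4.* Safety follows from Theorems 2 and 3. A rejected demonstration increases $\sum_\kappa\dim V_\kappa$, so Lemma 2 applies with η = 1. Whenever the plan of a fresh demonstration is accepted, the translated problem has a solution, and the planner finds one. ∎

### 5.2 Lower Bounds

Our lower bounds allow randomization, unlimited computation, and any representation of the planner. They also allow the learner to be unsafe occasionally. Call a learner *successful* if, for every admissible model and distribution, its output is both safe and ε-complete with probability at least 3/4. Throughout, ε ≤ 1/2.

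**Theorem 5.** *Let $n=\lfloor N/3\rfloor\ge\max(1,\rho)$ and $g=f-\lceil\log_2N\rceil-2\ge1$. There is a vocabulary with $N$ lifted actions, $f$ lifted fluents, and three signatures with at most $4N$ patterns each, on which every successful learner for redundancy ρ needs at least*

$$\frac{n\,\max(n,g)}{16\,\epsilon}\binom n\rho$$

*demonstrations.*

For fixed ρ this is $\Omega(N^{\rho+1}(N+f)/\epsilon)$, which matches Theorem 4. For growing ρ, the two bounds differ by a factor of $2^{O(\rho)}$.

One might hope to bound the number of redundant *firings* in each demonstration instead of the number of effects responsible for them. The next theorem rules this out.

**Theorem 6.** *For every $n\ge2$, there is a vocabulary with $2n$ lifted actions and $O(\log n)$ lifted fluents, all of arity at most two, on which every successful learner for unrestricted redundancy needs at least $\binom{n}{\lfloor n/2\rfloor}/(16\epsilon)$ demonstrations. This holds even if each demonstration reveals its complete final state and contains at most one redundant firing.*

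Both proofs use the following configuration.

**Definition 4 (Star).** A *star of size $K$* consists of models $M_0,\dots,M_K$ and problem–plan pairs $d_1,\dots,d_K$ with two properties. In $M_0$, the plan of each $d_i$ is the unique solution to its problem. For $j\ge1$, the pair $d_i$ is valid in $M_j$ exactly when $i\ne j$.

**Lemma 3.** *Let $d_0$ be a demonstration with an empty plan. A learner that succeeds for each model of a star, under every distribution over $d_0$ and the pairs $d_i$ valid in that model, needs $m\ge K/(16\epsilon)$.*

*Proof.* Let $\mathcal D_0$ give probability $2\epsilon/K$ to each $d_i$ with $i\ge1$, and the remaining probability to $d_0$. A safe and ε-complete planner for $M_0$ and $\mathcal D_0$ returns the plan of $d_i$ for at least half of the indices $i$. Hence, for some $j$, the learner's planner returns the plan of $d_j$ with probability at least 3/8.

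Obtain $\mathcal D_j$ by moving the probability of $d_j$ to $d_0$. Under $M_j$ and $\mathcal D_j$, returning the plan of $d_j$ is unsafe, so this has probability at most 1/4. The two samples have total variation distance at most $2\epsilon m/K$. Therefore $2\epsilon m/K\ge1/8$. ∎

To make solutions unique, we let the initial state encode a *script*. Given $N$ lifted actions $A_i(t,t')$, introduce the fluents $\mathit{at}(t)$ and $\mathit{next}(t,t')$, and $\lceil\log_2N\rceil$ unary fluents that hold a binary label of $t$. The action $A_i$ requires $\mathit{at}(t)$, $\neg\mathit{at}(t')$, $\mathit{next}(t,t')$, and that the label of $t$ encodes $i$. It deletes $\mathit{at}(t)$ and adds $\mathit{at}(t')$. These effects are never redundant.

Given a word of $L$ action names, take a chain of objects $t_0,\dots,t_L$ labelled by the word. Start at $t_0$ and require $\mathit{at}(t_L)$ in the goal. No plan other than the given word can solve this problem. All models below contain this script mechanism, and they differ only on additional nullary fluents. The three signatures have $N$, $2N$, and $4N$ patterns.

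*Proof of Theorem 5.* Add nullary fluents $F_1,\dots,F_g$, all initially true. The model $M_0$ does not mention them. Choose disjoint sets $U$, $Z$, and $C$ of $n$ actions each. A set of actions inside a word is listed in a fixed order.

The first star is indexed by triples $(u,S,c)$, where $u\in U$, $c\in C$, and $S\subseteq Z$ has size ρ. The word of this index is

$$u,\quad Z\setminus S,\quad c.$$

In its model, $u$ deletes $F_1$, the members of $S$ add $F_1$, and $c$ requires $F_1$. Only members of $S$ can fire redundantly. In this model, the word of $(u',S',c')$ fails exactly when $u'=u$, $c'=c$, and $Z\setminus S'$ is disjoint from $S$. Since $|S|=|S'|$, the last condition means $S'=S$. This star has size $n^2\binom n\rho$.

The second star is indexed by triples $(u,S,k)$ with $1\le k\le g$. The word is $u,\ Z\setminus S$, and the goal also includes $F_k$. In the model, $u$ deletes $F_k$ and the members of $S$ add it. Again only members of $S$ can fire redundantly. The pair of $(u',S',k')$ fails exactly when $u'=u$, $S'=S$, and $k'=k$. This star has size $ng\binom n\rho$.

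Apply Lemma 3 to the larger star. ∎

*Proof of Theorem 6.* Name the actions $x_1,y_1,\dots,x_n,y_n$, and add one nullary fluent $F$ that is initially false. In $M_0$, every $x_i$ deletes $F$ and every $y_i$ adds it. For $S\subseteq\{1,\dots,n\}$ of size $\lfloor n/2\rfloor$, the model $M_S$ keeps these effects only for $i\in S$.

The word of $d_S$ lists $x_i,y_i$ for each $i\notin S$. Its goal is the complete final state reached in $M_0$, in which $F$ is true. The pair $d_{S'}$ is valid in $M_S$ exactly when some $i\in S$ lies outside $S'$, that is, when $S'\ne S$. In every valid execution, the first deletion of $F$ is the only redundant firing. Apply Lemma 3. ∎

## 6 Unknown Fluents

We now remove the initial states, the goals, and the list of fluents. An example is just a sequence of grounded actions, which we call a *trace*. The learner knows ρ and a set of possible signatures, such as all signatures up to some arity. The real model may have any number of fluents of these signatures.

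A trace is *legal* if it is executable from some state in $M^*$. The learner outputs a test on traces. The test is *safe* if it accepts only legal traces. It is *ε-complete* if it accepts a fresh example with probability at least $1-\epsilon$.

### 6.1 Extended P-SAM Learning

Say that a pattern *mentions* $F$ if it has a precondition or an effect on $F$. Just after a touch through such a pattern, the value of the fluent does not depend on the initial state. One more member of $R$ can therefore take the place of the missing initial state.

For each $R\subseteq P_\sigma$ with $1\le|R|\le\rho+1$, keep a register $\psi_R(o)$ with coordinates $\{*\}\cup P_\sigma$. It is undefined until $o$ is first touched through a pattern in $R$. Starting with that touch, it follows (1).

Before a touch of $o$ through $p$, every defined register $\psi_R(o)$ generates a check with key $(p,R)$. Extended P-SAM runs Algorithm 1 on these checks. The total dimension is at most

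$$D'=\sum_\sigma N_\sigma(N_\sigma+1)\sum_{i=1}^{\rho+1}\binom{N_\sigma}i .$$

### 6.2 Theoretical Properties

**Theorem 7.** *Suppose that the traces come from executions with redundancy at most ρ. Extended P-SAM runs in time polynomial in $D'$ and its input, and its test is always safe. Given $m\ge\frac2\epsilon(D'+\ln\frac1\delta)$ independent traces, the test is ε-complete with probability at least $1-\delta$. These bounds do not depend on the number of fluents.*

*Proof.* The time and sample bounds follow from Gaussian elimination and Lemma 2, as before.

For safety, fix a fluent $F$ and a pattern $q$ that mentions it, and let $R=R_F\cup\{q\}$. If $q$ has only a precondition on $F$, regard it as also assigning the value that it requires. This changes no state transition. Every pattern in $R$ now has an effect on $F$, and all redundant firings on $F$ in the training executions are through $R$.

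Define the vector $w$ and the demands on $F$ as in Section 4.1, using $R$ in place of $R_F$ and omitting the fluent coordinates. The first touch through $R$ establishes $F(o)=\langle w,\psi_R(o)\rangle$. By the proof of Lemma 1, this equality persists in each training execution. Consequently,

$$V_{(p,R)}\perp w+v\,e_*\quad\text{whenever }p\text{ demands }v\text{ of }F.\tag{6}$$

Take an accepted trace. We construct an initial state one grounded fluent at a time. If no touch of $o$ mentions $F$, give $F(o)$ any value. Otherwise, let $q$ be the pattern of the first such touch, and choose an initial value that satisfies $\mathit{pre}(F,q)$. Use the $R$ and $w$ defined above for this $q$.

Just after that touch, $\psi_R(o)=e_*+e_q$ and $F(o)=\langle w,\psi_R(o)\rangle$. Suppose that this last equality holds before a later touch through $p$. Acceptance and (6) imply that the demands of $p$ on $F$ are met. Thus its precondition holds, and if $p\notin R$, any effect that it has on $F$ is a flip. The equality therefore holds after the touch as well.

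All preconditions on $F(o)$ are thus satisfied. Effects are unconditional, so these choices for different grounded fluents do not interact. The trace is legal. ∎

**Theorem 8.** *Let $n=\lfloor N/4\rfloor\ge\max(1,\rho)$. Every successful learner from traces needs at least $n^3\binom n\rho/(16\epsilon)$ examples, even with $N$ nullary actions and a single hidden fluent.*

*Proof.* Choose disjoint sets $A$, $B$, $Z$, and $C$ of $n$ actions each. For $a\in A$, $b\in B$, $c\in C$, and $S\subseteq Z$ of size ρ, take the trace

$$a,\quad b,\quad Z\setminus S,\quad c.$$

In the model of this index, $a$ requires $F=0$, all members of $B\setminus\{b\}$ and of $S$ add $F$, and $c$ requires $F=1$. Consider the trace of $(a',b',S',c')$ in this model.

- If $b'\ne b$, it is executable from $F=0$.
- If $b'=b$ and $a'\ne a$, it is executable from $F=1$.
- If $b'=b$ and $a'=a$, it must start from $F=0$. It then fails exactly when $S'=S$ and $c'=c$.

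In the successful executions listed, only members of $S$ fire redundantly. Each model thus makes exactly its own trace illegal. All the traces are legal in the model $M_0$ with no preconditions or effects. The proof of Lemma 3 now applies, with "accepts the trace" in place of "returns the plan." ∎

Theorem 7 also gives exact identification.

**Corollary 1.** *If the set of all executions of $M^*$ has redundancy at most ρ, then there are at most $D'$ traces from which Extended P-SAM learns to accept exactly the legal traces, over all sets of objects.*

*Proof.* While some legal trace is rejected, add it to the sample. Each addition increases the total dimension, and no illegal trace is ever accepted. ∎

An agent needs its plan to be executable from the actual state, which here is unknown. A record of earlier actions in the same environment can supply this guarantee. Say that a history $h$ *covers* a plan π if every touch in π, viewed as a pair of a pattern and a tuple, also occurs in $h$.

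**Corollary 2.** *Suppose that $h$ has just been executed, that $h$ covers π, and that $h\pi$ is accepted. Then π is executable from the current state.*

*Proof.* By Theorem 7, $h\pi$ is executable from some state. Every grounded fluent mentioned in π is mentioned in $h$. After its first mention, it has the same value in that execution as in the actual one. Hence all preconditions in π also hold in the actual execution. ∎

No safe method can omit the covering condition. If π touches $o$ through $p$ and $h$ does not, then $p$ might require a hidden static fluent that was true everywhere in training but is now false at $o$.

## 7 Related Work

Safe action model learning has been extended to stochastic effects (Juba and Stern 2022; Deng and Juba 2026) and to conditional effects (Mordoch et al. 2024), with observed states. The closest work in this line is by Le, Juba, and Stern (2024). Their algorithms are safe under partial observability, and their sample analysis assumes a lower bound on the probability of observing a fluent before and after an action. Amir and Chang (2008) also obtain tractable learning when fluents are observed with some frequency. Theorems 4 and 7 need no such observations.

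ARMS and FAMA accept plans without intermediate states. They search for a model that explains the plans, without guaranteeing safety. LOCM learns from traces heuristically. Núñez-Molina, Gómez, and Geffner (2025) train transformers on positive and negative propositional traces.

SIFT (Gösgens, Jansen, and Geffner 2025) is the closest work on traces, and we take the term *pattern* from it. SIFT assumes *well-formed* domains, in which the complement of each effect is a precondition. This implies ρ = 0. It tests sets of patterns one at a time, and there can be exponentially many such sets. Its generalization theorem states that some finite set of traces, augmented with state equalities, yields an equivalent domain. Later work handles omitted action arguments (Gösgens, Jansen, and Geffner 2026). Our results add polynomial running time and optimal sample bounds for plain traces, and they cover domains that are not well-formed.

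Two ideas behind P-SAM have earlier sources. Learning a subspace by taking the span of positive examples is the classical closure algorithm (see Helmbold, Sloan, and Warmuth 1992). The gain from working modulo 2 is known in Petri net synthesis from an explicit transition system. That problem is NP-complete for elementary nets (Badouel, Bernardinello, and Darondeau 1997), but polynomial for flip-flop nets (Schmitt 1996). Theorem 1 and our treatment of ρ = 0 parallel this contrast. Lemma 3 is a standard indistinguishability argument, related to the star number of Hanneke and Yang (2015) and to the lower bound of Mordoch et al. (2024). To our knowledge, the safety guarantees for lifted domains without states, the treatment of redundant effects, and the matching sample bounds are new.

## 8 Relaxing the Assumptions

**Repeated arguments.** Without injective bindings, one step may touch a tuple through several patterns. In PDDL, the step tests its preconditions, then applies its deletions, and then applies its additions.

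Replace each pattern by three copies that carry these three parts. Regard a step as a sequence of single touches in a fixed order: all precondition copies, then all deletion copies, then all addition copies. This sequence can be computed from the grounded action, and executing it is equivalent to executing the step. Define redundancy and generate checks with respect to this sequence. The proofs of Theorems 3, 4, and 7 use injectivity only to ensure that the touches of a tuple occur one at a time. They therefore hold with $3N_\sigma$ in place of $N_\sigma$.

For Theorem 2, replace each lifted action by a chain of auxiliary actions, one per touch. One extra fluent per link carries the binding. A nullary fluent records that no chain is in progress, and it is required at the start of each chain and in the goal. The domain still has polynomial size for fixed ρ.

**Unbounded redundancy.** Theorem 6 shows that the initial and final states are not enough for arbitrary STRIPS domains. In contrast, the initial state and one state at a random time are enough.

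**Theorem 9.** *Suppose that, conditioned on the demonstration, the value of each grounded fluent after each step is revealed with probability at least η. These events may be arbitrarily correlated. Then, with injective bindings and no bound on redundancy, a safe action model can be learned in polynomial time. Given*

$$m\ge\frac{2}{\eta\epsilon}\Big(2\sum_\sigma f_\sigma N_\sigma+\ln\frac1\delta\Big)$$

*demonstrations, planning with it is ε-complete with probability at least $1-\delta$.*

*Proof.* Keep an initially empty table indexed by triples $(F,p,v)$. An entry $v'$ states that $p$ permits the value $v$ of $F$ and leaves the value $v'$. Allow an action in a state only if the entries for all the fluents it touches are present. If the entries are correct, every allowed action is applicable and its outcome is known.

Simulate each demonstration from its initial state until an entry $(F,p,v)$ is missing. The simulation so far is exact, and the next step was executed, so $p$ permits $v$. If that grounded fluent is revealed after this step, record its value as the entry. This entry is correct, and it is obtained with probability at least η.

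Accept a demonstration if its simulation reaches the end. The table has $2\sum_\sigma f_\sigma N_\sigma$ positions, so Lemma 2 gives the bound. ∎

For plans of length at most $L$, revealing the state after one uniformly random step gives η ≥ 1/L.

## 9 Conclusion and Future Work

Safe model-free planning in lifted STRIPS domains does not require intermediate states when the redundancy is bounded. For each fixed ρ, Gaussian elimination attains the optimal number of demonstrations. It also attains the optimal number of traces for learning executability when the fluents are unknown. Without a bound on ρ or some intermediate observations, safe learning requires exponentially many examples.

These results are theoretical, and we have not evaluated P-SAM on benchmarks. Its guarantees assume deterministic actions, correctly recorded action arguments, and a valid upper bound on ρ. It remains to study how well existing planners handle the invented parity fluents, and which guarantees survive when some action arguments are missing from the log.

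## References

Aineto, D.; Jiménez Celorrio, S.; and Onaindia, E. 2019. Learning action models with minimal observability. *Artificial Intelligence* 275.

Amir, E., and Chang, A. 2008. Learning partially observable deterministic action models. *JAIR* 33.

Badouel, E.; Bernardinello, L.; and Darondeau, P. 1997. The synthesis problem for elementary net systems is NP-complete. *Theoretical Computer Science* 186.

Cresswell, S.; McCluskey, T.; and West, M. 2013. Acquiring planning domain models using LOCM. *Knowledge Engineering Review* 28(2).

Deng, Z., and Juba, B. 2026. Stochastic safe action model learning. In *COLT*.

Gösgens, J.; Jansen, N.; and Geffner, H. 2025. Learning lifted STRIPS models from action traces alone: A simple, general, and scalable solution. In *ICAPS*. arXiv:2411.14995.

Gösgens, J.; Jansen, N.; and Geffner, H. 2026. Learning lifted action models from traces with minimal information about actions and states. arXiv:2605.18627.

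Hanneke, S., and Yang, L. 2015. Minimax analysis of active learning. *JMLR* 16.

Helmbold, D.; Sloan, R.; and Warmuth, M. 1992. Learning integer lattices. *SIAM Journal on Computing* 21(2).

Juba, B.; Le, H. S.; and Stern, R. 2021. Safe learning of lifted action models. In *KR*. arXiv:2107.04169.

Juba, B., and Stern, R. 2022. Learning probably approximately complete and safe action models for stochastic worlds. In *AAAI*.

Le, H. S.; Juba, B.; and Stern, R. 2024. Learning safe action models with partial observability. In *AAAI*.

Mordoch, A.; Scala, E.; Stern, R.; and Juba, B. 2024. Safe learning of PDDL domains with conditional effects. In *ICAPS*. arXiv:2403.15251.

Núñez-Molina, C.; Gómez, V.; and Geffner, H. 2025. From next token prediction to (STRIPS) world models. arXiv:2509.13389.

Schaefer, T. 1978. The complexity of satisfiability problems. In *STOC*.

Schmitt, V. 1996. Flip-flop nets. In *STACS*.

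Stern, R., and Juba, B. 2017. Efficient, safe, and probably approximately complete learning of action models. In *IJCAI*.

Yang, Q.; Wu, K.; and Jiang, Y. 2007. Learning action models from plan examples using weighted MAX-SAT. *Artificial Intelligence* 171.
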